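\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{mathpartir}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\catt}{\textsf{CaTT}\xspace}
\newcommand{\hott}{\textsf{HoTT}\xspace}
\newcommand{\idtt}{\textsf{IdTT}\xspace}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\base}{\mathsf{El}(\B)}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\coh}{\mathsf{coh}}
\newcommand{\fil}{\mathsf{fill}}
\newcommand{\idsub}{\mathsf{id}}
\newcommand{\isctx}{\vdash\mathsf{ctx}}
\newcommand{\istype}{\ \mathsf{type}}
\newcommand{\vps}{\vdash_{\mathsf{ps}}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\rn}[1]{\textup{(\textsc{#1})}}

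\title{A Short Proof that Identity Types Model CaTT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Benjamin has given a translation from \catt, the type theory of weak
  \(\omega\)-categories, to Martin-L\"of type theory with intensional identity
  types, \(\Pi\)-types and a universe. His main theorem is that it sends
  well-typed terms to well-typed terms. We give a short proof of this theorem,
  for the same translation up to one correction in the motive of the
  eliminator. The translation lands in the fragment generated by reflexivity and
  the based eliminator. In this fragment, every term over a single point is an
  iterated reflexivity, by an induction that never leaves that one context. It
  follows that every type of the fragment over a pasting scheme is inhabited,
  which is all that the translation needs. No equation about the translated
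  coherences has to be carried through the correctness proof.
\end{abstract}

\section{Introduction}

The iterated identity types of a type carry the operations of a weak
\(\omega\)-category. Finster and Mimram's type theory \catt~\cite{FM} is a
syntax for these operations, so each of its terms should denote a function on
identity proofs. Benjamin~\cite{Benjamin} made this precise by translating \catt
into a fragment of Martin-L\"of type theory, which he calls \hott, and used the
translation to generate proofs in Coq. Each primitive operation of \catt, or
\emph{coherence}, is translated by eliminating all its path arguments and then
returning an iterated reflexivity. The difficulty is to show that this
reflexivity has the required type, since that type is built from translations of
other coherences.

\paragraph{Contributions.}
We give a new proof that the translation is
correct~\cite[Theorem~9]{Benjamin}, stated here as Theorem~\ref{thm:main}. The
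translation is Benjamin's, with one correction explained in
Remark~\ref{rem:same}. We work in the fragment \idtt of \hott that has one base
type, identity types, reflexivity, and Paulin-Mohring's based eliminator \(\J\)
with its definitional computation rule. The proof consists of three inductions,
each finished before the next begins.
\begin{enumerate}
\item Over a single point, every term of \idtt is definitionally an iterated
  reflexivity (Lemma~\ref{lem:point}).
\item Hence every type of \idtt over a contractible context is inhabited
  (Lemma~\ref{lem:fill}).
\item Hence every rule of \catt is valid in \idtt
  (Proposition~\ref{prop:sound}).
\end{enumerate}
The first step is short because the base case of the based eliminator is typed in
\emph{the same context} as the conclusion. Only the motive lies under a binder,
and the computation rule discards the motive. An induction on derivations over a
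point therefore never has to consider another context. We use no normalisation
or confluence theorem, and no result on the semantics of \catt.

\paragraph{Related works.}
That types are weak \(\omega\)-categories is due to Lumsdaine~\cite{Lumsdaine}
and to van den Berg and Garner~\cite{BG}, who also showed that they are weak
\(\omega\)-groupoids. Earlier proofs meet the difficulty above in one of two
ways.

The first is to maintain the invariant that each operation sends reflexivities to
a reflexivity. Van den Berg and Garner do this with pointed operations, and
Bourke's short account of their proof~\cite[Theorem~5.1]{Bourke} does it in a
coslice category. Brunerie~\cite[Appendix~A.4]{Brunerie} gives the syntactic
version, for his type theory of weak \(\omega\)-groupoids. He attaches a
substitution by reflexivities to each contractible context, and proves how the
interpreted syntax computes under it, simultaneously with the construction of
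the interpretation. Benjamin computes the translated coherences over a point by a
mutual induction on terms and pasting schemes~\cite[Lemma~7]{Benjamin}, and
types them by a second such induction~\cite[Proposition~8]{Benjamin}. Our proof
has no such invariant. It needs neither the substitutions that collapse a whole
context nor a computation rule for iterated eliminators.

The second way is Lumsdaine's, and it is the closest to ours. He restricts to the
theory of identity types over one base type, proves that the one-point context is
initial among its contexts~\cite[Section~4.2]{Lumsdaine}, and then fills pasting
diagrams by induction on their cells~\cite[Theorem~4.6]{Lumsdaine}. We owe this
plan to him, and Lemma~\ref{lem:point} is the analogue of a special case of his
initiality theorem. He uses Martin-L\"of's eliminator, whose base case lives in
a different context from its conclusion, and his induction ranges over all
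contexts and constructs a map from the point into each. What we add is the
observation that, with the based eliminator~\cite{PM}, the special case has a
direct proof of a few lines, and that this case suffices for translating \catt.

\paragraph{Overview of the paper.}
Sections~\ref{sec:hott} and~\ref{sec:catt} define the theories.
Section~\ref{sec:fill} contains the first two steps of the proof, which do not
involve \catt, and Section~\ref{sec:translation} contains the third.
Appendix~\ref{app:structural} checks the usual structural properties of \idtt.
Appendix~\ref{app:unbased} shows that the theorem also holds when the primitive
eliminator of \hott is unbased.

\section{Martin-L\"of type theory and its identity fragment}
\label{sec:hott}

\subsection{Notations and structural rules}

All our theories have judgements for contexts, types, terms and substitutions,
and share the following rules.
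\begin{mathpar}
  \inferrule{ }{\emptyset\isctx}
  \and
  \inferrule{\Gamma\isctx \\ \Gamma\vdash A\istype}{(\Gamma,x:A)\isctx}
  \and
  \inferrule{\Gamma\isctx \\ (x:A)\in\Gamma}{\Gamma\vdash x:A}
  \\
  \inferrule{\Delta\isctx}{\Delta\vdash\langle\rangle::\emptyset}
  \and
  \inferrule{\Delta\vdash\gamma::\Gamma \\ \Gamma\vdash A\istype \\
    \Delta\vdash t:A[\gamma]}
  {\Delta\vdash\langle\gamma,x\mapsto t\rangle::(\Gamma,x:A)}
\end{mathpar}
Contexts declare distinct variables. Expressions are well-scoped, though not
necessarily well-typed, and are taken up to renaming of bound variables. We write
\(=\) for syntactic equality and \(\equiv\) for definitional equality, which is a
congruence on expressions. The composite \(\gamma\circ\delta\) is obtained by
applying \(\delta\) to each component of \(\gamma\), so that
\(E[\gamma\circ\delta]=E[\gamma][\delta]\).

\subsection{The theories HoTT and IdTT}

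As in~\cite{Benjamin}, \hott is Martin-L\"of type theory with \(\Pi\)-types,
identity types, and a universe \(\Univ\) with decoding \(\mathsf{El}\).
Univalence plays no role. We use the following rules, in which \(P[v,e]\) is the
result of substituting \(v\) for \(y\) and \(e\) for \(f\) in the \emph{motive}
\(P\).
\begin{mathpar}
  \inferrule{\Gamma\vdash C\istype \\ \Gamma\vdash u:C \\ \Gamma\vdash v:C}
  {\Gamma\vdash\Id_C(u,v)\istype}\ \rn{id}
  \and
  \inferrule{\Gamma\vdash C\istype \\ \Gamma\vdash u:C}
  {\Gamma\vdash\refl_{C,u}:\Id_C(u,u)}\ \rn{refl}
  \and
  \inferrule{\Gamma\vdash C\istype \\ \Gamma\vdash u:C \\ \Gamma\vdash v:C \\
    \Gamma\vdash e:\Id_C(u,v) \\\\
    \Gamma,y:C,f:\Id_C(u,y)\vdash P\istype \\
    \Gamma\vdash p:P[u,\refl_{C,u}]}
  {\Gamma\vdash\J(C,u,y.f.P,p)\,v\,e:P[v,e]}\ \rn{j}
  \and
  \inferrule{\Gamma\vdash t:T \\ \Gamma\vdash T'\istype \\ T\equiv T'}
  {\Gamma\vdash t:T'}\ \rn{conv}
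\end{mathpar}
The computation rule is
\begin{equation}\label{eq:comp}
  \J(C,u,y.f.P,p)\,u\,\refl_{C,u}\equiv p.
\end{equation}

Reserve a variable \(\B\) of \hott. The theory \idtt has the types and terms
\[
  T::=\base\mid\Id_T(t,t)
  \qquad\qquad
  t::=x\mid\refl_{T,t}\mid\J(T,t,y.f.T,t)\,t\,t,
\]
where \(\base\) is regarded as a constant. Its rules are the structural rules,
the four rules above, and the rule that \(\base\) is a type in every valid
context. Its definitional equality is the least congruence on this grammar
containing~\eqref{eq:comp}. A judgement derivable in \idtt becomes derivable in
\hott once we prefix its contexts with \(\B:\Univ\) and its substitutions with
\(\B\mapsto\B\), since this makes every rule valid in \hott.

Like \hott, the fragment has the usual structural properties. The routine
verification is in Appendix~\ref{app:structural}.

\begin{lemma}\label{lem:structural}
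  Let \(\Gamma\vdash\mathcal J\) be a derivable type or term judgement of \idtt.
  \begin{itemize}
  \item \emph{Weakening:} \(\Delta\vdash\mathcal J\) for every valid context
    \(\Delta\) containing all the declarations of \(\Gamma\).
  \item \emph{Substitution:} \(\Delta\vdash\mathcal J[\gamma]\) whenever
    \(\Delta\vdash\gamma::\Gamma\).
  \item \emph{Presupposition:} \(\Gamma\) is valid, and if \(\mathcal J\) is
    \(t:T\), then \(\Gamma\vdash T\istype\).
  \end{itemize}
\end{lemma}

The \emph{depth} of a type of \idtt is given by \(|\base|=0\) and
\(|\Id_C(u,v)|=|C|+1\). It does not depend on the terms occurring in the type.
Substitution and~\eqref{eq:comp} only replace terms by terms, so depth is
invariant under substitution and under \(\equiv\).

\section{The type theory CaTT}
\label{sec:catt}

The theory \catt~\cite{FM} has no computation rules. Its types are formed by
\begin{mathpar}
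  \inferrule{\Gamma\isctx}{\Gamma\vdash\star\istype}
  \and
  \inferrule{\Gamma\vdash u:A \\ \Gamma\vdash v:A}{\Gamma\vdash u\to_A v\istype}
\end{mathpar}
We again put \(|\star|=0\) and \(|u\to_A v|=|A|+1\), and we write \(\dim\Gamma\)
for the greatest depth of a type declared in \(\Gamma\).

\paragraph{Ps-contexts.}
Pasting schemes are represented by \emph{ps-contexts}, the contexts \(\Gamma\)
for which the following rules derive \(\Gamma\vps\).
\begin{mathpar}
  \inferrule{ }{(x:\star)\vps x:\star}\ \rn{pss}
  \and
  \inferrule{\Gamma\vps x:A}{(\Gamma,y:A,f:x\to_A y)\vps f:x\to_A y}\ \rn{pse}
  \and
  \inferrule{\Gamma\vps f:x\to_A y}{\Gamma\vps y:A}\ \rn{psd}
  \and
  \inferrule{\Gamma\vps x:\star}{\Gamma\vps}\ \rn{ps}
\end{mathpar}
The source \(\partial_i^-\) and target \(\partial_i^+\) of a ps-context are
defined recursively. Both fix \((x:\star)\). When \(\Gamma\) is extended by
\(y:A\) and \(f:x\to_A y\), these two declarations are appended to
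\(\partial_i^\pm\Gamma\) if \(|A|<i\), and \(y:A\) replaces the last declaration
of \(\partial_i^+\Gamma\) if \(|A|=i\). In the other cases nothing changes. We
only need that every declaration of \(\partial_i^\pm\Gamma\) is a declaration of
\(\Gamma\).

\paragraph{Term constructors.}
A term is a variable or an expression \(\coh_{\Gamma,A}[\gamma]\), where
\(\Gamma\) is a ps-context, \(A\) is a type expression over \(\Gamma\), and
\(\gamma\) assigns a term to each variable of \(\Gamma\). Substitutions act by
\(\coh_{\Gamma,A}[\gamma][\delta]=\coh_{\Gamma,A}[\gamma\circ\delta]\). The typing
rule, which combines the two rules for coherences in~\cite{Benjamin}, is
\[
  \inferrule{\Gamma\vps \\ \partial_i^-\Gamma\vdash u:A \\
    \partial_i^+\Gamma\vdash v:A \\ \Delta\vdash\gamma::\Gamma}
  {\Delta\vdash\coh_{\Gamma,u\to_A v}[\gamma]:(u\to_A v)[\gamma]}\ \rn{coh}
\]
Here \(i\in\{\dim\Gamma-1,\dim\Gamma\}\), every variable of
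\(\partial_i^-\Gamma\) must occur in \(u\) or \(A\), and every variable of
\(\partial_i^+\Gamma\) must occur in \(v\) or \(A\). Our proof does not use these
side conditions.

\section{Filling types in IdTT}
\label{sec:fill}

All judgements in this section are in \idtt. Over the context \((x:\base)\),
define the iterated identity types and reflexivities by
\[
  I_0=\base,\qquad r_0=x,\qquad
  I_{n+1}=\Id_{I_n}(r_n,r_n),\qquad r_{n+1}=\refl_{I_n,r_n}.
\]
Rules \rn{id} and \rn{refl} give \((x:\base)\vdash r_n:I_n\) for every \(n\). Up
to definitional equality, this context has no other types or terms.

\begin{lemma}\label{lem:point}
  If \((x:\base)\vdash T\istype\), then \(T\equiv I_{|T|}\). If
  \((x:\base)\vdash t:T\), then \(t\equiv r_{|T|}\).
\end{lemma}
\begin{proof}
  We use induction on the derivation, applying the induction hypothesis only to
  premises in the context \((x:\base)\). The base type is \(I_0\) and the only
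  variable is \(r_0\). Rule \rn{conv} changes neither the term nor the depth of
  its type. In the three remaining rules, put \(k=|C|\).
  \begin{itemize}
  \item For \rn{id}, we get
    \(\Id_C(u,v)\equiv\Id_{I_k}(r_k,r_k)=I_{k+1}\).
  \item For \rn{refl}, we get \(\refl_{C,u}\equiv\refl_{I_k,r_k}=r_{k+1}\).
  \item For \rn{j}, we get \(C\equiv I_k\), \(v\equiv r_k\equiv u\) and
    \(e\equiv r_{k+1}\equiv\refl_{C,u}\). By~\eqref{eq:comp} and the induction
    hypothesis for \(p\),
    \[
      \J(C,u,y.f.P,p)\,v\,e
      \;\equiv\;\J(C,u,y.f.P,p)\,u\,\refl_{C,u}
      \;\equiv\;p\;\equiv\;r_n,
    \]
    where \(n=|P[u,\refl_{C,u}]|=|P[v,e]|\).\qedhere
  \end{itemize}
\end{proof}

Following Brunerie~\cite{Brunerie}, call a context \emph{contractible} if it is
of the form \((x:\base)\), or of the form
\[
  \Delta'=(\Delta,y:C,f:\Id_C(u,y))
\]
with \(\Delta\) contractible and \(\Delta\vdash u:C\). Contractible contexts are
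valid by Lemma~\ref{lem:structural}. For a type \(T\) over such a context, define
a term over the same context by
\begin{align*}
  \fil_{(x:\base)}(T)&=r_{|T|},\\
  \fil_{\Delta'}(T)&=
    \J\bigl(C,u,y.f.T,\fil_\Delta(T[u,\refl_{C,u}])\bigr)\,y\,f.
\end{align*}
This recursion uses only the shape of the context, so it is defined on
expressions, independently of their typing.

\begin{lemma}\label{lem:fill}
  If \(\Delta\) is contractible and \(\Delta\vdash T\istype\), then
  \(\Delta\vdash\fil_\Delta(T):T\).
\end{lemma}
\begin{proof}
  We use induction on the context. Over \((x:\base)\), the term \(r_{|T|}\) has
  type \(I_{|T|}\), hence type \(T\) by Lemma~\ref{lem:point} and \rn{conv}.

  Let \(T\) be a type over \(\Delta'=(\Delta,y:C,f:\Id_C(u,y))\). By
  substitution, \(T[u,\refl_{C,u}]\) is a type over \(\Delta\). By induction,
  \(p=\fil_\Delta(T[u,\refl_{C,u}])\) is a term of that type. Weaken \(C\),
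  \(u\), \(p\) and the motive \(y.f.T\) from \(\Delta\) to \(\Delta'\), renaming
  the two bound variables. Rule \rn{j} with \(v=y\) and \(e=f\) now gives
  \(\fil_{\Delta'}(T)\) the type \(T[y,f]=T\).
\end{proof}

\section{Translation of CaTT into HoTT}
\label{sec:translation}

We translate the expressions of \catt to those of \idtt by structural recursion:
\begin{align*}
  \tr{\star}&=\base, &
  \tr{u\to_A v}&=\Id_{\tr A}(\tr u,\tr v),\\
  \tr{x}&=x, &
  \tr{\coh_{\Gamma,A}[\gamma]}&=\fil_{\tr\Gamma}(\tr A)[\tr\gamma].
\end{align*}
Contexts and substitutions are translated componentwise. The last clause makes
sense because a ps-context \(\Gamma\) is built by \rn{pss} and \rn{pse}, so that
\(\tr\Gamma\) has the shape required by \(\fil\).

For every type or term expression \(E\), we have
\begin{equation}\label{eq:subst}
  \tr{E[\delta]}=\tr E[\tr\delta],
\end{equation}
by induction on \(E\). The cases of variables and types are immediate. For
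\(E=\coh_{\Gamma,A}[\gamma]\), put \(s=\fil_{\tr\Gamma}(\tr A)\), an expression
over \(\tr\Gamma\). The induction hypothesis for the components of \(\gamma\)
gives
\(s[\tr{\gamma\circ\delta}]=s[\tr\gamma\circ\tr\delta]=s[\tr\gamma][\tr\delta]\),
which is~\eqref{eq:subst}.

\begin{proposition}\label{prop:sound}
  The translation has the following properties.
  \begin{enumerate}
  \item If \(\Gamma\vps x:A\), then \(\tr\Gamma\) is contractible and
    \(\tr\Gamma\vdash x:\tr A\) in \idtt.
  \item The translation of every derivable context, type, term or substitution
    judgement of \catt is derivable in \idtt.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We use induction on derivations.

  (1) Rules \rn{pss} and \rn{pse} translate to the two clauses defining
  contractible contexts, and their distinguished variable is the last one
  declared. For \rn{psd}, the induction hypothesis and presupposition show that
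  \(\Id_{\tr A}(x,y)\) is a type over \(\tr\Gamma\). Only \rn{id} derives this
  judgement, and \(\tr\Gamma\vdash y:\tr A\) is one of its premises.

  (2) Each structural rule translates to itself, using~\eqref{eq:subst} for the
  extension of a substitution. The rules for \(\star\) and \(\to\) translate to
  those for \(\base\) and \(\Id\), where presupposition supplies the first
  premise of \rn{id}.

  There remains \rn{coh}. By (1), the context \(\tr\Gamma\) is contractible. By
  induction and weakening, \(\tr u\) and \(\tr v\) have type \(\tr A\) over
  \(\tr\Gamma\). So \(T=\tr{u\to_A v}\) is a type over \(\tr\Gamma\), and
  Lemma~\ref{lem:fill} gives \(\tr\Gamma\vdash\fil_{\tr\Gamma}(T):T\). By
  induction we also have \(\tr\Delta\vdash\tr\gamma::\tr\Gamma\), and substitution
  yields
  \[
    \tr\Delta\vdash\fil_{\tr\Gamma}(T)[\tr\gamma]:T[\tr\gamma].
  \]
  By~\eqref{eq:subst}, this is the translation of the conclusion of \rn{coh}.
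\end{proof}

Since \idtt is a fragment of \hott, the translation makes \hott a syntactic model
of \catt. To obtain closed terms, write \(\lambda_\Delta\) and \(\Pi_\Delta\) for
abstraction over all the variables of a context \(\Delta\), in order.

\begin{theorem}\label{thm:main}
  If \(\Gamma\vdash t:A\) is derivable in \catt, then \hott derives
  \[
    \emptyset\vdash
    \lambda(\B:\Univ).\,\lambda_{\tr\Gamma}.\,\tr t
    \;:\;
    \Pi(\B:\Univ).\,\Pi_{\tr\Gamma}.\,\tr A.
  \]
\end{theorem}
\begin{proof}
  Proposition~\ref{prop:sound} gives \(\tr\Gamma\vdash\tr t:\tr A\) in \idtt,
  hence \((\B:\Univ,\tr\Gamma)\vdash\tr t:\tr A\) in \hott. Apply
  \(\Pi\)-introduction once for each variable.
\end{proof}

\begin{remark}\label{rem:same}
  In~\cite[Section~5]{Benjamin}, coherences are translated by a function
  \(\mathsf{elim}(\Delta,A,\Gamma,\gamma)\), whose last argument accumulates the
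  substitutions made during the recursion. Its two defining clauses are those of
  \(\fil_{\tr\Delta}(\tr A[\gamma])\), except in one respect. The motive printed
  there abstracts over the source of the eliminated path, as well as over its
  target and the path itself. This needs correcting, because the types of earlier
  variables may mention the source. For example, let \(c\) be the composite of
  \(f:x\to y\) and \(g:y\to z\), and consider the coherence of type \(c\to c\).
  Replacing \(y\) by a fresh \(y'\) while eliminating \(g\) produces a motive that
  uses \(f\) as a path from \(x\) to \(y'\). We keep the source fixed, as in the
  Paulin-Mohring eliminator that~\cite{Benjamin} says it uses. The typing rule
  for \(\J\) displayed there also has a motive in three variables.
  Appendix~\ref{app:unbased} derives \rn{j} and~\eqref{eq:comp} from that rule, so
  the theorem holds under either reading of the definition of \hott.
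\end{remark}

\appendix

\section{Structural properties of IdTT}
\label{app:structural}

\begin{proof}[Proof of Lemma~\ref{lem:structural}]
  We prove the three statements in turn, each by induction on the derivation of
  \(\Gamma\vdash\mathcal J\), and the first two for all \(\Delta\) and
  \(\gamma\) at once.

  \emph{Weakening.} Reapply the last rule over \(\Delta\). For the motive in
  \rn{j}, choose \(y,f\) fresh. The induction hypothesis for \(C\) makes
  \((\Delta,y:C)\) valid. The hypotheses for \(C\) and \(u\), applied to this
  context, then make \((\Delta,y:C,f:\Id_C(u,y))\) valid, so that the hypothesis
  for \(P\) applies.

  \emph{Substitution.} Unfolding the rules, \(\Delta\vdash\gamma::\Gamma\) says
  that both contexts are valid and that \(\Delta\vdash x[\gamma]:A[\gamma]\) for
  each \((x:A)\in\Gamma\). This settles the cases of variables and of the base
  type. In the other cases, reapply the last rule. For \rn{conv}, note that
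  \(\equiv\) is stable under substitution because~\eqref{eq:comp} is. For the
  motive in \rn{j}, use the substitution
  \(\langle\gamma,y\mapsto y,f\mapsto f\rangle\) over
  \((\Delta,y:C[\gamma],f:\Id_{C[\gamma]}(u[\gamma],y))\). It is well-typed by
  weakening and the induction hypotheses for \(C\) and \(u\).

  \emph{Presupposition.} Every rule for types and terms has a premise over
  \(\Gamma\), so \(\Gamma\) is valid by induction. The type of a variable is
  well-formed over a prefix of \(\Gamma\), hence over \(\Gamma\) by weakening. For
  \rn{refl}, apply \rn{id}. For \rn{conv}, the claim is a premise. For \rn{j},
  apply the substitution \(\langle\idsub_\Gamma,y\mapsto v,f\mapsto e\rangle\) to
  \(P\).
\end{proof}

\section{The unbased eliminator}
\label{app:unbased}

This appendix is needed only if \rn{j} is not taken as primitive in \hott. Its
content is classical: see~\cite[Section~1.12.2 and Exercise~1.7]{Book}, where the
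derivation without universes is credited to Hofmann.

Martin-L\"of's eliminator takes a motive \(Q\) in variables \(a,b:C\) and
\(h:\Id_C(a,b)\), and a term \(d:Q[a,a,\refl_{C,a}]\) in the variable \(a\). It
returns a term of type \(Q\) that computes to \(d\) on reflexivity. The rule
displayed in~\cite{Benjamin} provides this operation: apply it over the context
extended by \(a:C\), with base point \(a\) and base case \(d\).

Given \(C\), \(u\) and \(P\) as in \rn{j}, use this eliminator and \(\Pi\)-types
to define the following four terms, the first three by elimination of
\(h:\Id(a,b)\) and the last by elimination of \(\alpha:\Id(q,q')\), where
\(q,q':\Id(u,b)\). We omit type annotations.
\begin{align*}
  (-)\cdot h&:\Id(w,a)\to\Id(w,b)
  & q\cdot\refl&\equiv q\\
  \ell(h)&:\Id(\refl_a\cdot h,\,h)
  & \ell(\refl)&\equiv\refl\\
  k(h)&:\Pi(q:\Id(u,a)).\,P[a,q]\to P[b,q\cdot h]
  & k(\refl)\,q\,c&\equiv c\\
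  m(\alpha)&:P[b,q]\to P[b,q']
  & m(\refl)\,c&\equiv c
\end{align*}
Here \(w:C\) is a parameter. The right column specifies the base cases, and those
of \(\ell\) and \(k\) are well-typed by the first equation. Now read
\(\J(C,u,y.f.P,p)\,v\,e\) as an abbreviation for
\[
  m(\ell(e))\,\bigl(k(e)\,\refl_u\,p\bigr).
\]
The inner term has type \(P[v,\refl_u\cdot e]\), so the whole has type
\(P[v,e]\). For \(v=u\) and \(e=\refl_u\) it computes to \(p\). Thus \rn{j}
and~\eqref{eq:comp} hold. The abbreviation is a fixed expression in its
arguments, so it commutes with substitution and respects \(\equiv\). Expanding it
therefore sends derivable judgements of \idtt to derivable judgements of \hott
over \(\B:\Univ\), and Theorem~\ref{thm:main} follows as before.

\end{document}
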